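\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\win}{\mathrm{Win}}
\newcommand{\parity}{\mathrm{Parity}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\low}{\mathit{low}}
\newcommand{\high}{\mathit{high}}
\newcommand{\size}[2]{\lVert #1\rVert_{#2}}

\title{Part of the Way Down:\\ The Size of Deterministic Monitors that\\
Remove Priorities from Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
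A parity game with $n$ vertices and $d$ priorities on its edges can be turned
into an equivalent game with $k$ priorities by a product with a deterministic
automaton that reads priorities and depends only on $n$, $d$, and $k$. For
$k=1$, the result is a safety game. For large $n$ and all $1\le k<d\le n$, we
determine the size of the smallest such automaton up to a constant factor in
the exponent. If $d=n^{\Theta(1)}$, then $d^{1-\epsilon}$ priorities can be
removed with polynomially many states, removing half of them takes
$n^{\Theta(\log n/\log\log n)}$ states, and keeping only $d^{1-\epsilon}$ takes
$n^{\Theta(\log n)}$ states. The automata we construct also yield winning
strategies for one player, while the lower bound assumes only that the winner
is preserved.
\end{abstract}

\section{Introduction}

A standard way to simplify an infinite game is to run a finite automaton along
the play and to let its output decide who wins. If the winner of every single
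play has to be preserved, then this cannot lower the level of the winning
condition in the hierarchies of Borel and Wagner~\cite{W79}. In particular, the
parity condition with $d$ priorities cannot be expressed with fewer.

Neider, Rabinovich, and Zimmermann~\cite{NRZ12} isolated a weaker notion of
reduction that does go down the hierarchy. Their automaton accepts only winning
plays, but it need not accept all of them, as long as the winner has a strategy
whose plays are accepted. In this sense, Muller games and many others reduce to
safety games. The simpler condition is paid for with a larger arena, which
raises the question of the exchange rate.

For parity games, the cost of the complete descent is well studied. The first
safety reduction is due to Bernet, Janin, and Walukiewicz~\cite{BJW02}.
Boja\'nczyk and Czerwi\'nski~\cite{BC18} recast the algorithm of Calude et
al.~\cite{CJKLS17} as a reduction of size $n^{O(\log d)}$, where $n$ is the
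number of vertices. Czerwi\'nski et al.~\cite{CDFJLP19} proved a lower bound
for safety automata that accept only winning plays. It matches, up to a
polynomial, the upper bound obtained from the work of Jurdzi\'nski and
Lazi\'c~\cite{JL17}.

These results say little about going part of the way, from $d$ to $k$
priorities. Lehtinen's register games~\cite{L18} reach $k=O(\log n)$ with a
nondeterministic automaton of quasi-polynomial size (see also~\cite{P20}).
Applying a safety reduction to the lowest priorities removes $O(\log n)$ of
them at polynomial cost. Conversely, one can follow a partial reduction by a
safety reduction and invoke the bound of~\cite{CDFJLP19}, but this yields no
superpolynomial bound once $k=d^{\Omega(1)}$.

We determine the whole tradeoff for \emph{monitors}, i.e., deterministic
automata that read the priorities of a play and know nothing about the arena
except a bound $n$ on its size. Priorities are placed on edges, and parallel
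edges are allowed. For large $n$ and $1\le k<d\le n$, the smallest monitor that
reduces $d$ priorities to $k$ has
\[
 n^{\Theta\left(1+\frac{\lambda}{\log(2+\tau)}\right)}\text{ states, where }
 \lambda=\log\Bigl(2+\frac{d}{\log n}\Bigr)\text{ and }
 \tau=\frac{\lambda}{\log(d/k)}.
\]
For $d=n^{\Theta(1)}$ and fixed $0<\epsilon<1$, this gives the following values.
\begin{center}
\begin{tabular}{ll}
number of priorities removed & number of states\\ \hline
between $1$ and $d^{1-\epsilon}$ & $n^{\Theta(1)}$\\
$d/2^{\sqrt{\log n}}$ & $n^{\Theta(\sqrt{\log n})}$\\
$\epsilon d$ & $n^{\Theta(\log n/\log\log n)}$\\
all but at most $d^{1-\epsilon}$ & $n^{\Theta(\log n)}$
\end{tabular}
\end{center}
Our main interest is in the range above the last row, where the remaining
priorities make the reduction cheaper than a safety reduction. A monitor of
polynomial size can remove polynomially many priorities, rather than
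logarithmically many, but it cannot remove one percent of them.

For the upper bound, we first handle small arenas. The monitor guesses which
intervals of priorities matter, collapses the others, and tests its guess with
a variant of the scores of~\cite{BJW02,NRZ12}. We then stack such monitors so
that their capacities multiply, as the levels do in the construction of Calude
et al. The correctness proof uses saturated graphs, a tool from the theory of
universal graphs~\cite{CFGO22}.

For the lower bound, we construct at random two graphs, one won by each player,
in which the monitor can be steered into the same state. Pairs of words of this
kind were used by Kozachinskiy and Vyalyi~\cite{KV19} against automata that
have to decide quickly. Our graphs follow the binomial recursion familiar from
universal trees~\cite{CDFJLP19}. In each step, the set of states into which we
steer shrinks, or the monitor has to spend an output priority. The first
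alternative relies on the usual random choice of a dominating set~\cite{AS16},
the second on a quantitative form of Wagner's argument with alternating
loops~\cite{W79}.

Polynomial-time algorithms for parity games have recently been announced
(see~\cite{C26} and the references there). They inspect the arena, and so they
neither imply nor contradict our bounds.

\section{Definitions}

We write $[d]=\{0,\dots,d-1\}$, and logarithms are binary. A \emph{graph}
$(V,E)$ has a finite set $V$ of vertices and edges
$E\subseteq V\times[d]\times V$. The middle component of an edge is its
priority. Paths may repeat vertices and edges, the \emph{label} of a path is
its sequence of priorities, and a \emph{cycle} is a non-empty closed path. For
$i\in\{0,1\}$, an \emph{$i$-graph} is a graph in which the largest priority of
every cycle has parity $i$. It suffices to check this for simple cycles. On
every infinite path of an $i$-graph, the limes superior of the priorities has
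parity~$i$.

An \emph{arena} $\arena$ is a graph without terminal vertices in which each
vertex belongs to Player~$0$ or to Player~$1$. The owner of the current vertex
picks the next edge. In the game $(\arena,\win)$ with
$\win\subseteq[d]^\omega$, Player~$0$ wins a play if its label is in $\win$. We
denote her winning region by $W_0(\arena,\win)$. The set $\parity$ consists of
the words whose limes superior is even. Parity games are positionally
determined~\cite{EJ91}.

A \emph{monitor with $k$ priorities} $\M=(Q,q_0,\delta,\out)$ has a finite set
$Q$ of states, an initial state $q_0$, a partial transition function
$\delta\colon Q\times[d]\to Q$, and an output $\out(q,p)\in[k]$ for each
transition. It is \emph{stuck} if the transition it has to take is undefined.
The language $L(\M)$ consists of the infinite words on which $\M$ is never
stuck and the limes superior of the outputs is even. Thus, $(\arena,L(\M))$
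amounts to a parity game with $k$ priorities on the product $\arena\times\M$,
with a sink that is losing for Player~$0$. For $k=1$, this is a safety game.

\begin{definition}
A monitor $\M$ with $k$ priorities is an \emph{$(n,d,k)$-reduction} if
$W_0(\arena,\parity)=W_0(\arena,L(\M))$ for every arena $\arena$ with at most
$n$ vertices. It is \emph{sound} if, in addition, $L(\M)\subseteq\parity$.
\end{definition}

If $\M$ is sound, then a positional winning strategy for Player~$0$ in the
product is a winning strategy with memory $Q$ in the original game. Sound
$(n,d,1)$-reductions are safety reductions in the sense of~\cite{NRZ12} that
use the same language of priorities for all arenas. They are the deterministic
strong separators of~\cite{CDFJLP19}. The following characterization is
standard.

\begin{lemma}\label{lem_graphs}
A monitor with $k$ priorities is an $(n,d,k)$-reduction if and only if, among
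the graphs with at most $n$ vertices, it accepts the label of every infinite
path of a $0$-graph and rejects the label of every infinite path of a
$1$-graph.
\end{lemma}

\begin{proof}
Given an infinite path of an $i$-graph, keep only its vertices and edges and
give all vertices to Player~$1-i$. Player~$i$ wins this parity game without
making a choice, so a reduction has to award every path to Player~$i$.
Conversely, the plays consistent with a positional winning strategy of
Player~$i$ are paths of an $i$-graph contained in the arena.
\end{proof}

\section{The Cost of a Reduction}

Throughout the paper, we use the abbreviations
\[
 X=2+\frac d{\log n},\qquad \lambda=\log X,\qquad
 \tau=\frac{\lambda}{\log(d/k)},\qquad \mu=1+\frac{\lambda}{\log(2+\tau)}.
\]

\begin{theorem}\label{thm_main}
There are constants $c_1,c_2,n_0>0$ such that the following hold for all
$n\ge n_0$ and $1\le k<d\le n$.
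\begin{enumerate}
\item\label{thm_upper} There is a sound $(n,d,k)$-reduction with at most
$n^{c_1\mu}$ states.
\item\label{thm_lower} Every $(n,d,k)$-reduction has at least $n^{c_2\mu}$
states.
\end{enumerate}
\end{theorem}

Note that the second statement does not assume soundness. Hence, transferring
the strategies of Player~$0$ is at most polynomially more expensive than
preserving the winner. For $k=1$, the second statement is known for sound
reductions~\cite{CDFJLP19}, and the first one is the following result.

\begin{lemma}[\cite{JL17,CDFJLP19,CFGO22}]\label{lem_safety}
There is a sound $(n,d,1)$-reduction with $n^{O(\lambda)}$ states.
\end{lemma}

\begin{remark}\label{rem_power}
Replacing $n$ by $n^{\Theta(1)}$ changes $\lambda$, $\tau$, and $\mu$ only by
constant factors. Priorities can be moved from edges to vertices by making $d$
copies of each vertex. Thus, for $d\le\sqrt n$, Theorem~\ref{thm_main} also
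holds for games with priorities on vertices.
\end{remark}

We prove the two statements in the next two sections. In both, $X_0$ denotes a
sufficiently large absolute constant.

\section{Removing Priorities}

\begin{definition}
A monitor is \emph{exact} if, on every infinite word on which it is never
stuck, the limes superior of the outputs has the same parity as that of the
input. It is \emph{$N$-total} if it is never stuck on the label of a path of a
$0$-graph with at most $N$ vertices.
\end{definition}

By Lemma~\ref{lem_graphs}, an exact $n$-total monitor is a sound reduction. We
first construct an exact $m$-total monitor for small $m$, and then we amplify
it.

Fix integers $2\le m\le n$ and $C>m$, and an even integer $w\ge2$. The
\emph{cell} of a priority $p$ is $\lfloor p/w\rfloor$. The \emph{offset} of a
cell $K$ is $K\bmod C$, and its \emph{group} is $\lfloor K/C\rfloor$. There are
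$\gamma=\lceil d/(Cw)\rceil$ groups. A \emph{hypothesis} is a set
$S\subseteq[C]$ of size $m$. Under $S$, a cell and its priorities are
\emph{kept} if the offset is in $S$, and \emph{dropped} otherwise. Let
$\pi_S(p)$ be the number of kept priorities smaller than $p$.

The function $\pi_S$ is non-decreasing. Since $w$ is even, $\pi_S(p)$ has the
parity of $p$ if $p$ is kept, and it is even if $p$ is dropped. Under every
hypothesis, a complete group has $mw$ kept and $(C-m)w$ dropped priorities.
Hence, for all $S$, $S'$, and $p$,
\begin{equation}\label{eq_sigma}
 |\pi_S(p)-\pi_{S'}(p)|\le\sigma,\qquad\text{where }\sigma=w\cdot\min\{m,C-m\}.
\end{equation}

The monitor $\B$ tries the hypotheses in a fixed order. Its state consists of
the current hypothesis $S$ and a stack of at most $m$ cells, which is initially
empty. On reading $p$, it outputs $\pi_S(p)$ and pops all cells smaller than
the cell of $p$. If $p$ is odd and dropped, it then pushes the cell of $p$. If
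this would create an $(m+1)$-st entry, it instead moves on to the next
hypothesis with an empty stack. It is stuck if no hypothesis is left.

\begin{example}
Let $d=12$, $w=4$, $C=3$, $m=2$, and $S=\{0,2\}$. Then, $\pi_S$ maps
$0,\dots,11$ to $0,1,2,3,4,4,4,4,4,5,6,7$. On the word $(5\,8)^\omega$, each
$8$ empties the stack, so $S$ is retained and the word is accepted. On
$(5\,6)^\omega$, nothing is popped and $S$ is abandoned at the third $5$: the
winner of this word is decided inside a dropped cell.
\end{example}

\begin{lemma}\label{lem_base}
The monitor $\B$ is exact and $m$-total.
\end{lemma}

\begin{proof}
An infinite run has a last hypothesis $S$. Let $p$ be the limes superior of the
input. If $p$ were odd and dropped, then its cell would be pushed infinitely
often and popped only finitely often, and $S$ would be abandoned. Hence,
$\pi_S(p)$, which is the limes superior of the outputs, has the parity of $p$.

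Now, consider a $0$-graph with at most $m$ vertices. Call a cell $K$
\emph{critical} if some cycle has no priority in a cell above $K$ and contains
an edge $(u,p,v)$ with $p$ odd and in $K$. In this case, there is no path from
$v$ to $u$ that uses only cells below $K$, as it would close a cycle with
largest priority $p$. So, if we insert the edges cell by cell in increasing
order, the number of strongly connected components decreases at every critical
cell. Thus, there are fewer than $m$ critical cells, and some hypothesis $S$
keeps all of them.

Suppose $S$ is abandoned on a path of this graph. Among the $m+1$ edges that
pushed the entries of the overflowing stack, two have the same source. The part
of the path between these two visits is a cycle. It begins with an odd priority
of a dropped cell $K$, and it contains no priority of a cell above $K$, since
that entry was not popped. So $K$ is critical, a contradiction.
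\end{proof}

Next, we define a monitor $\B'\circ\A$ from monitors $\B'$ and $\A$. It runs
$\A$ on the input and restarts it whenever it is stuck. This cuts the input
into \emph{segments}, each of which ends with the letter on which $\A$ is
stuck. The largest letters of the segments rise and fall, and $\B'$ is run on
the peaks of this sequence.

Formally, $\B'\circ\A$ stores a state of $\A$, a state of $\B'$, three
registers $\cur$, $\low$, and $\high$, a phase (\emph{rising} or
\emph{falling}), and a flag for the current segment. Initially, the registers
are $0$, the phase is rising, and the flag is set. A letter $p$ is processed as
follows.
\begin{enumerate}
\item If the phase is falling and $p\ge\low$, then the previous segment is
declared a \emph{valley}, and $\high$ is declared a \emph{peak} and is fed to
$\B'$. The phase becomes rising, $\high$ and $\low$ are set to $p$, and the
flag is set.
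\item If the phase is rising and $p>\high$, then $\high$ and $\low$ are set to
$p$, and the flag is set.
\item The register $\cur$ is set to $\max\{\cur,p\}$, and $p$ is fed to $\A$.
If $\A$ is stuck, the segment ends. In this case, if the flag is not set, then
the phase becomes (or remains) falling and $\low$ is set to $\cur$. Whether or
not the flag was set, it is now cleared, $\cur$ is set to $0$, and $\A$ is
restarted.
\end{enumerate}
The output is the maximum of the outputs that $\A$ and $\B'$ produce in this
step, and $0$ if there are none. The monitor is stuck if $\B'$ is. Note that we
always have $\cur\le\low\le\high$.

\begin{lemma}\label{lem_peaks}
Consider a run of $\B'\circ\A$.
\begin{enumerate}
\item There are infinitely many peaks if and only if there are infinitely many
segments.
\item Let the segments $j<j'$ be consecutive valleys. The peak declared
together with $j'$ is the largest letter of the segments $j,\dots,j'$, and it
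occurs in a segment strictly between $j$ and $j'$. The same holds for the first
valley $j'$, with an empty segment $j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
At most one peak is declared per segment. In a rising phase, every flagged
segment but the first increases $\high$, and the first unflagged segment ends
the phase. Every segment that lies entirely in a falling phase decreases
$\low$. So each phase spans finitely many segments, which proves the first
statement.

Segment $j$ is declared a valley at the first letter of segment $j+1$ that is
at least the largest letter of segment $j$. From then on, until the next peak
is declared, $\high$ is the largest letter read since the beginning of segment
$j$, and it occurs in a flagged segment after $j$. A valley is never flagged,
so this segment is not $j'$. The argument for the first valley is the same,
since the first segment is flagged.
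\end{proof}

We say that $\B'$ \emph{dominates} $\A$ if, for every $p$, every output of
$\B'$ on the letter $p$ is at least as large as every output that $\A$ produces
on a word over $\{0,\dots,p\}$.

\begin{lemma}\label{lem_compose}
Let $\A$ be exact and $N$-total, let $\B'$ be exact and $m$-total, and let
$\B'$ dominate $\A$. Then, $\B'\circ\A$ is exact and $Nm$-total.
\end{lemma}

\begin{proof}
Consider an infinite run on a word with limes superior $p$. If there are
finitely many segments, then the outputs are eventually those of an infinite
run of $\A$ on a suffix, and $\A$ is exact. Otherwise, the peaks have limes
superior $p$ by Lemma~\ref{lem_peaks}. Almost all segments are words over
$\{0,\dots,p\}$, and $\B'$ reads $p$ infinitely often. By domination, the limes
superior of the outputs is that of the outputs of $\B'$, and $\B'$ is exact.

For totality, consider a path of a $0$-graph with at most $Nm$ vertices. Add
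edges to the graph as long as it remains a $0$-graph. The result has two
properties.
\begin{itemize}
\item[(i)] If there is a non-empty path from $u$ to $v$ with largest priority
$p$, then $(u,p,v)$ is an edge.
\item[(ii)] If $(u,p,v)$ is not an edge, then there is a (possibly empty) path
from $v$ to $u$ such that the maximum of $p$ and the priorities of this path is
odd.
\end{itemize}
Indeed, the edge in (i) can be replaced by the path in every cycle, and adding
the edge in (ii) creates a simple cycle with odd largest priority. For all $u$
and $v$, one of $(u,0,v)$ and $(v,0,u)$ is an edge. Otherwise, (ii) gives two
paths that form a cycle with odd largest priority. Together with (i), the edges
of priority $0$ form a total preorder. Hence, we can number the vertices
$1,2,\dots$ such that $(u,0,v)$ is an edge whenever $u\ge v$.

We claim that every edge $(u,p,v)$ can be replaced by a path with largest
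priority $p$ through any given vertex $z$ between $u$ and $v$. If
$u\le z\le v$, then $(u,p,z)$ and $(z,p,v)$ are edges by~(i). If
$u\ge z\ge v$, then $(u,0,z)$ and $(z,0,v)$ are edges, so it suffices that one
of $(u,p,z)$ and $(z,p,v)$ is an edge. If neither is, then the two paths given
by (ii) and the edge $(u,p,v)$ form a cycle with odd largest priority. This
proves the claim.

Mark the first vertex of the given path and the vertices
$N+1,2N+1,\dots,(m-1)N+1$, as far as they exist. Since $\A$ is $N$-total, every
completed segment visits more than $N$ distinct vertices. So a marked vertex
lies between its smallest and its largest vertex, and therefore between the
endpoints of one of its edges. By the claim, we can reroute each completed
segment $j$ through a marked vertex $z_j$ without changing its endpoints or its
largest priority. Let $z_0$ be the first vertex of the path.

For $j<j'$ as in Lemma~\ref{lem_peaks}, the peak $p$ declared with $j'$ is the
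largest priority between $z_j$ and $z_{j'}$ on the rerouted path. By (i),
$(z_j,p,z_{j'})$ is an edge. Thus, the sequence of peaks labels a path in the
$0$-graph induced by the at most $m$ marked vertices, and $\B'$ is not stuck on
it.
\end{proof}

\begin{lemma}\label{lem_tower}
Let $r=\lceil\log n/\log m\rceil$ and assume $\gamma\le4r$. There is an exact
$n$-total monitor whose outputs are at most $\max_S\pi_S(d-1)+(r-1)\sigma$ and
whose number of states is at most
\[
 n^{O(1+\lambda/\log m)}\cdot\left(\binom Cm(C-m)^m\right)^r.
\]
\end{lemma}

\begin{proof}
Let $\B_\ell$ be $\B$ with all outputs increased by the even number
$\ell\sigma$. Define $\A_1=\B_0$ and $\A_{\ell+1}=\B_\ell\circ\A_\ell$. On
words over $\{0,\dots,p\}$, the outputs of $\A_\ell$ are at most
$\max_S\pi_S(p)+(\ell-1)\sigma$. So $\B_\ell$ dominates $\A_\ell$
by~\eqref{eq_sigma}. By Lemmata~\ref{lem_base} and~\ref{lem_compose}, $\A_r$ is
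exact and $m^r$-total, and we have $m^r\ge n$.

The next letter fed to $\B_\ell$, for $\ell\ge1$, is at least the current value
of the register $\high$ of its level. Hence, stack entries below the cell of
$\high$ are popped before they have any effect, and we delete them right away.
On the other hand, $\A_\ell$ has only read letters that are at most $\cur$
since its last restart. Therefore, if we list the levels from the outermost to
the innermost, then all registers together form a non-increasing sequence, and
so do all stack entries together.

A reachable state is thus determined by the following data:
\begin{itemize}
\item the hypotheses and the offsets of the stack entries, with at most
$\binom Cm^r(C-m)^{mr}$ choices once the stack heights are fixed;
\item the phases, flags, and stack heights, with at most $(4(m+1))^r$ choices;
\item the groups of the stack entries, with at most
$\binom{mr+4r}{4r}=m^{O(r)}$ choices;
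\item the registers, with at most $\binom{d+3r}{3r}=(mX)^{O(r)}$ choices, as
$d/r\le X\log m$.
\end{itemize}
Finally, $m^r\le n^2$ and $X^r\le X\cdot n^{\lambda/\log m}$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm_main}.\ref{thm_upper}]
If $X<X_0$ or $\tau\le2$, then $\lambda=O(\mu)$ and Lemma~\ref{lem_safety}
suffices. So assume $X\ge X_0$ and $\tau>2$. We use the bounds
$d\ge\frac X2\log n$ and $r\le2\log n$, as well as
$\tau\le\lambda\, d/(d-k)$, which follows from $\log(d/k)\ge1-k/d$.

\emph{Case 1: $k\le d/2$.} Then, $\tau\le\lambda$. Let
\[
 m=\lceil\sqrt\tau\rceil,\qquad w=2\lfloor k/(4rm)\rfloor,\qquad
 C=\lceil d/(rw)\rceil.
\]
We have $k=dX^{-1/\tau}\ge\frac12\sqrt X\log n\ge4rm$. Hence,
$k/(4rm)\le w\le k/(2rm)$, which implies $m<C\le5md/k$. Also, $\gamma\le r$. The
outputs in Lemma~\ref{lem_tower} are at most $rmw+(r-1)mw<k$. Since $m\le\tau$
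and $m\le\sqrt\lambda+1$, we obtain
\[
 m\log C\le m\log(5m)+m\lambda/\tau=O(\lambda).
\]
So the second factor in Lemma~\ref{lem_tower} is at most $C^{2mr}=X^{O(r)}$. As
$\log m=\Theta(\log(2+\tau))$, the monitor has $n^{O(\mu)}$ states.

\emph{Case 2: $k>d/2$ and $d/(d-k)\le\lambda$.} Then, $\tau\le\lambda^2$.
Case~1 with $\lfloor d/2\rfloor$ in place of $k$ yields a monitor with
$n^{O(\lambda/\log\lambda)}=n^{O(\mu)}$ states.

\emph{Case 3: $d/(d-k)>\lambda$.} Let
\[
 C=\Bigl\lfloor\min\Bigl\{\frac d{2(d-k)},\frac X{16}\Bigr\}\Bigr\rfloor,\qquad
 m=C-1,\qquad w=2\lfloor d/(4Cr)\rfloor.
\]
We have $m\ge2$ and $d\ge4Cr$. Hence, $d/(4Cr)\le w\le d/(2Cr)$ and
$\gamma\le4r$. Each complete group has $w$ dropped priorities, and $\sigma=w$.
So the outputs are at most
\[
 d-1-(\gamma-1)w+(r-1)w\le d-1-\frac dC+\frac d{2C}\le k-1.
\]
The second factor in Lemma~\ref{lem_tower} is $(m+1)^r=n^{O(1)}$. If
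$C=\lfloor X/16\rfloor$, then $\lambda/\log m=O(1)$. Otherwise,
$\tau\le(d/(d-k))^2=O(m^2)$. In both cases, the monitor has $n^{O(\mu)}$
states.
\end{proof}

\section{A Matching Lower Bound}

Fix an $(n,d,k)$-reduction. We make its transition function total by adding a
sink state with output $1$ on all transitions into it. Let $Q$ be the resulting
set of states and $s=|Q|$. For a finite word $u$, let $\out(q,u)$ be the
largest output produced on reading $u$ from $q$, and $0$ if $u$ is empty.

For $i\in\{0,1\}$, let $\size ui$ be the least number of vertices of an
$i$-graph that has a path with label $u$. We have $\size ui\le|u|+1$. Gluing
two graphs at a vertex, or joining them by an edge, shows that $\size{uv}i$ and
$\size{upv}i$ are at most $\size ui+\size vi$ for every letter $p$. We call $u$
\emph{$i$-small} if $\size ui\le n/7$.

\begin{definition}
Let $q\in Q$.
\begin{enumerate}
\item The state $q$ is \emph{accessible} if, for both $i$, some $i$-small word
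leads from $q_0$ to $q$.
\item A \emph{$p$-loop at $q$ with output $o$} is a pair $(v_0,v_1)$ of words
such that each $v_i$ is $i$-small, leads from $q$ to $q$, has largest letter
$p$, and satisfies $\out(q,v_i)=o$.
\item A letter $y$ is \emph{paid at $q$} if there are a $y$-loop and a
$(y+1)$-loop at $q$.
\end{enumerate}
\end{definition}

Every paid letter costs the monitor one output priority.

\begin{lemma}\label{lem_paid}
At an accessible state, at most $k-1$ letters are paid.
\end{lemma}

\begin{proof}
Let $q$ be accessible and let $P$ be the set of all $p$ such that there is a
$p$-loop at $q$. For each $p\in P$, fix such a loop, let $o_p$ be its output,
and let $\hat o(p)=\max\{o_{p'}\mid p'\in P,\ p'\le p\}$. We claim that
$\hat o(p)$ has the parity $i$ of $p$.

Pick $p'\le p$ with $o_{p'}=\hat o(p)$, and let $v$ be the concatenation of the
$i$-small words of the loops for $p'$ and $p$. Write $v=v'pv''$, and let $u$ be
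an $i$-small word leading from $q_0$ to $q$. Take an $i$-graph with at most
$3n/7$ vertices that has a path labeled $uv'$. Take a disjoint $i$-graph with
at most $4n/7$ vertices that has a path labeled $v''v'$ and no edges outside of
this path. Add edges of priority $p$ from the ends of both paths to the
beginning of the second one. Every new cycle has largest priority $p$. So we
obtain an $i$-graph with at most $n$ vertices and a path labeled
$uv'(pv''v')^\omega=uv^\omega$. On this word, the outputs have limes superior
$\hat o(p)$, and the claim follows from Lemma~\ref{lem_graphs}.

Thus, the non-decreasing function $\hat o$ satisfies $\hat o(y)<\hat o(y+1)$
for every paid $y$. If $q$ is the sink, then $\hat o$ is constant. Otherwise,
its values are in $[k]$.
\end{proof}

\begin{corollary}\label{cor_linear}
We have $s>n/7-1$.
\end{corollary}

\begin{proof}
Choose sets $K_{d-1}\supseteq\dots\supseteq K_0$ of reachable states such that
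$K_p$ is a bottom strongly connected component with respect to the letters
$0,\dots,p$. Let $q\in K_0$. For every $p$, we can read $p$ and return to $q$
with fewer than $s$ further letters, all at most $p$. If $s+1\le n/7$, then $q$
is accessible and all $d-1$ letters $y<d-1$ are paid at $q$. This contradicts
Lemma~\ref{lem_paid}.
\end{proof}

If $X<X_0$ or $\tau>X^{1/100}$, then $\mu=O(1)$ and Corollary~\ref{cor_linear}
proves Theorem~\ref{thm_main}.\ref{thm_lower}. So assume $X\ge X_0$ and
$\tau\le X^{1/100}$. In this section, let
\[
 a=\lceil\tau\rceil,\quad
 r=\Bigl\lfloor\frac{\log n}{3\log(9(a+1))}\Bigr\rfloor,\quad
 T=(a+1)r,\quad b=\lfloor d/T\rfloor-1,\quad \Delta=\lceil\sqrt X\rceil.
\]
Since $X_0\le X\le n$, we have $1\le r\le\log n$ and
$d/T\ge(X-2)/(a+1)\ge X^{0.98}$. Hence,
\begin{equation}\label{eq_b}
 b\ge X^{0.9}\qquad\text{and}\qquad b\ge\frac dT\cdot\frac a{a+1}.
\end{equation}

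Let $I_1<\dots<I_T$ be consecutive intervals of $b+1$ priorities each, starting
at $0$. For every $t$, choose a \emph{threshold} $y_t$ uniformly at random from
$I_t\setminus\{\max I_t\}$. Also choose a set $H_t\subseteq Q$ that contains
each state with probability $X^{-1/4}$. All choices are independent.

A \emph{gadget} consists of a $0$-graph $(V,E_0)$ and a $1$-graph $(V,E_1)$ on
the same vertices, an entry vertex, and a non-empty set of exits. We define
gadgets $\Gamma(t,h)$ for $0\le t\le T$ and $0\le h\le r$, with priorities in
$I_1\cup\dots\cup I_t$. If $t=0$ or $h=0$, then $\Gamma(t,h)$ is a single vertex
without edges, which is both entry and exit.

Otherwise, let $I=I_t$ and $y=y_t$, and let $j$ be the parity of $y$. Take
three copies $W^1,W^2,W^3$ of $\Gamma(t-1,h-1)$ and one copy $U$ of
$\Gamma(t-1,h)$. For each row of the following table, add edges from every exit
of the first copy to the entry of the second one.
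\begin{center}
\begin{tabular}{llll}
from & to & priorities & added to\\ \hline
$W^1$ & $W^2$ & all $x\in I$ with $x\le y$ & $E_j$\\
$W^1$ & $W^2$ & $y+1$ & $E_{1-j}$\\
$W^2$ & $U$ & $y$ & $E_0$ and $E_1$\\
$U$ & $W^1$ & $0$ & $E_0$ and $E_1$\\
$W^1$ & $W^3$ & all $x\in I$ & $E_0$ and $E_1$
\end{tabular}
\end{center}
The entry of $\Gamma(t,h)$ is that of $W^1$, and its exits are those of $W^1$,
$W^3$, and $U$.

A cycle that is not contained in one copy passes through $W^1$, $W^2$, and $U$.
Its largest priority is $y$ if it lies in $E_j$, and $y+1$ if it lies in
$E_{1-j}$. So $\Gamma(t,h)$ is indeed a gadget. By Pascal's rule, it has
$\sum_{\ell\le h}3^\ell\binom t\ell$ vertices. As
$\sum_{\ell\le r}\binom T\ell\le(eT/r)^r$, this number is at most
$(9(a+1))^r\le n^{1/3}$.

On a path in $E_0\cup E_1$, an \emph{$i$-fault} is a traversal of an edge that
is not in $E_i$. If a path in one of our gadgets has at most $r+\Delta$
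$i$-faults, then its label is $i$-small, because $(r+\Delta+1)\,n^{1/3}\le n/7$.

The following notion expresses that the monitor can be steered to the same
state in both graphs. At the price of a few faults, it also produces the same
largest output.

\begin{definition}
Let $P,P'$ be sets of vertices of a gadget and $q,q'\in Q$. An
\emph{$h$-passage from $(P,q)$ to $(P',q')$ with output $o$} provides, for each
$v\in P$ and each $i\in\{0,1\}$, two paths from $v$ to $P'$ whose labels $u$
and $u'$ lead from $q$ to $q'$:
\begin{itemize}
\item a \emph{clean path}, which has no $i$-faults and satisfies
$\out(q,u)\le o$, and
\item a \emph{witness}, which has at most $h$ $i$-faults and satisfies
$\out(q,u')=o$.
\end{itemize}
\end{definition}

Any number of consecutive $h$-passages can be chained to a single $h$-passage.
Its witness consists of the witness of one passage with largest output and of
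clean paths of all others. Also, the edges of a fixed priority in one of the
last three rows of the table form a $0$-passage.

We now define sets $R(t,h)\subseteq Q$ and show, by a simultaneous induction on
$t$, that the monitor can always be steered into them.

\begin{lemma}\label{lem_steer}
For every $q\in Q$, there are a state $q'\in R(t,h)$ and an $h$-passage in
$\Gamma(t,h)$ from the entry and $q$ to the set of exits and $q'$.
\end{lemma}

If $t=0$ or $h=0$, let $R(t,h)=Q$. Here, the empty path proves the lemma.
Otherwise, let $R'=R(t-1,h-1)$ and $R''=R(t-1,h)$. For each $q$, fix passages
from $q$ through $\Gamma(t-1,h-1)$ and through $\Gamma(t-1,h)$ as in the lemma,
depending only on the random choices with index less than $t$. Denote their
final states by $\varphi(q)\in R'$ and $\psi(q)\in R''$. For $x\in I$, write
$q\cdot x=\varphi(\delta(q,x))$.

Call $q$ \emph{blocked} if there is no $x\in I$ with $x\le y$ and
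$q\cdot x=q\cdot(y+1)$. If $q$ is not blocked, fix such a letter $x(q)$ and let
\[
 g(q)=\psi\bigl(\delta(q\cdot(y+1),y)\bigr)\qquad\text{and}\qquad
 f(q)=\varphi\bigl(\delta(g(q),0)\bigr).
\]
Thus, $f$ describes one round through $W^2$, $U$, and $W^1$. The \emph{orbit}
of $q$ consists of $q,f(q),f^2(q),\dots$, up to and including the first blocked
state, if there is one. Let $Z(q)$ consist of the states $q'$ in this orbit and
of all $q'\cdot x$ for such $q'$ and $x\in I$. Note that $Z(q)\subseteq R'$ for
$q\in R'$. We put $q$ into $R(t,h)$ if one of the following holds:
\begin{itemize}
\item[(a)] $q\in R'$ and $q\in H_t$;
\item[(b)] $q\in R'$, $|Z(q)|\ge\Delta$, and $Z(q)\cap H_t=\emptyset$;
\item[(c)] $q\in R'$, $q$ is blocked, and $|\{q\cdot x\mid x\in I\}|<\Delta$;
\item[(d)] $q\in R''$ and $y$ is paid at $q$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem_steer}]
First, consider a state $q$ that is not blocked. There are two branches from
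the exits of $W^1$ and $q$ to the exits of $W^2$ and $q\cdot(y+1)$. Each begins
with an edge, of priority $x(q)$ or $y+1$, and continues with the fixed
$(h-1)$-passage through $W^2$. Together, they form an $h$-passage. For the
clean path, take the branch whose first edge is in $E_i$. For the witness, take
a branch with the larger output, counting the first edge, which adds at most
one fault. By chaining, we can continue to $g(q)$ at the exits of $U$, and then
to $f(q)$ at the exits of $W^1$.

Now, start in an arbitrary state and pass through $W^1$, arriving in some
$q\in R'$. By the previous paragraph, every state of the orbit of $q$ is
reached by an $h$-passage that ends at the exits of $W^1$. All other states of
$Z(q)$ are reached at the exits of $W^3$. If $|Z(q)|\ge\Delta$, then some state
of $Z(q)$ satisfies~(a), or $q$ satisfies~(b). If $|Z(q)|<\Delta$ and the orbit
contains a blocked state, then this state satisfies~(c).

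In the remaining case, the orbit contains a cycle of $f$ of length less than
$\Delta$. Let $q^*$ be on this cycle. The state $g(q^*)\in R''$ is reached by
an $h$-passage that ends at the exits of $U$. We show that it satisfies~(d).

Following the cycle of $f$ once leads from $g(q^*)$ back to $g(q^*)$, and we
can do so in two ways. In the first, we always enter $W^2$ with the letter
$x(q')$, where $q'$ is the current state. Then, the largest letter read is $y$.
In the second, we always enter $W^2$ with $y+1$, which is then the largest
letter. Either way consists of $h$-passages and of fewer than $\Delta$ edges
into $W^2$, and the states between these parts do not depend on $i$. For each
$i$, take the witness in one passage with largest output and clean paths in all
others. The resulting path has at most $h+\Delta$ $i$-faults, so its label is
$i$-small, and its largest output is the same for both $i$. Hence, the two ways
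yield a $y$-loop and a $(y+1)$-loop at $g(q^*)$.
\end{proof}

On the other hand, each accessible state is unlikely to be in the final set.

\begin{lemma}\label{lem_unlikely}
If $q$ is accessible, then $\Pr[q\in R(T,r)]\le X^{-r/5}$.
\end{lemma}

\begin{proof}
Let $\alpha_t$ be the fraction of the $b$ possible values of $y_t$ that are
paid at $q$. These numbers do not depend on the random choices, and
$\sum_t\alpha_t\le k/b$ by Lemma~\ref{lem_paid}.

Let $t,h\ge1$ and condition on all choices with index less than $t$. This fixes
$R'$, $R''$, and the states $q\cdot x$. If $q\in R''$, then (d) has probability
$\alpha_t$. Suppose $q\in R'$. Then, (a) has probability $X^{-1/4}$. As $Z(q)$
is independent of $H_t$, the probability of (b) is at most
$\exp(-\Delta X^{-1/4})$. The thresholds $y$ for which $q$ is blocked have
pairwise distinct states $q\cdot(y+1)$, so the probability of (c) is at most
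$\Delta/b$. By~\eqref{eq_b}, these three probabilities add up to at most
$\eta=2X^{-1/4}$.

Thus, $p(t,h)=\Pr[q\in R(t,h)]$ satisfies
\[
 p(t,h)\le\alpha_t\,p(t-1,h)+\eta\,p(t-1,h-1).
\]
Unfolding this until $t=0$ or $h=0$, and using $\alpha_t,\eta\le1$, we obtain
\[
 p(T,r)\le\binom Tr\eta^r+
 \sum_{J\subseteq\{1,\dots,T\},\ |J|<r}\ \prod_{t\notin J}\alpha_t.
\]
Each product has at least $T-r=ar$ factors. We keep $ar$ of them and apply the
inequality of arithmetic and geometric means. By~\eqref{eq_b} and
$(k/d)^a\le(k/d)^\tau=1/X$, the product is at most
\[
 \Bigl(\frac k{b\,a\,r}\Bigr)^{ar}
 \le\Bigl(\frac kd\Bigl(1+\frac1a\Bigr)^2\Bigr)^{ar}
 \le\Bigl(\frac{e^2}X\Bigr)^r\le\eta^r.
\]
Hence, $p(T,r)\le(eT/r)^r\eta^r=(e(a+1)\eta)^r\le X^{-r/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}.\ref{thm_lower}]
Apply Lemma~\ref{lem_steer} to $q_0$ and $\Gamma(T,r)$. The clean paths show
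that $R(T,r)$ contains an accessible state, for every outcome of the random
choices. By Lemma~\ref{lem_unlikely} and the union bound,
$s\cdot X^{-r/5}\ge1$. Since $r=\Omega(\log n/\log(2+\tau))$, we obtain
$s\ge n^{\Omega(\lambda/\log(2+\tau))}$. Together with
Corollary~\ref{cor_linear}, the reduction has $s-1\ge n^{\Omega(\mu)}$ states.
\end{proof}

\section{Reductions for Other Winning Conditions}

Arenas, monitors, and (sound) reductions are defined in the same way for a
winning condition $\win\subseteq\Sigma^\omega$ over an arbitrary finite
alphabet of edge labels. Suppose that $\win$ is recognized by a deterministic
parity automaton with priorities in $[d]$ on its transitions. Following
Niwi\'nski and Walukiewicz~\cite{NW98}, a \emph{flower} is a reachable state
that lies, for every $p\in[d]$, on a cycle with largest priority $p$. A flower
certifies that $\win$ cannot be recognized with fewer priorities.

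\begin{theorem}\label{thm_regular}
Let $n$ be sufficiently large and $1\le k<d\le n^{1/4}$. Let $\win$ be
recognized by a deterministic parity automaton with at most $n^{1/4}$ states
and priorities in $[d]$ that has a flower. Then, the smallest reduction from
$\win$ to $k$ priorities for arenas with at most $n$ vertices has
$n^{\Theta(\mu)}$ states, and so does the smallest sound one.
\end{theorem}

\begin{proof}
Let $z$ be the number of states of the automaton. For the upper bound, run the
automaton and feed its priorities to a sound $(nz,d,k)$-reduction.

For the lower bound, choose a word $u$ of length less than $z$ that leads to
the flower. For each $p$, choose a word $v_p$ of length less than $2z$ that
labels a cycle through the flower with largest priority $p$. Then,
$uv_{p_1}v_{p_2}\cdots\in\win$ if and only if $p_1p_2\cdots\in\parity$. Given a
reduction $\M$ for $\win$, define a monitor $\M'$ over $[d]$ with the same
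states. It starts in the state reached on $u$, which exists as $\M$ has to
accept $uv_0^\omega$. On the letter $p$, it simulates $\M$ on $v_p$ and emits
the largest output seen.

Consider a parity game with at most $n'=\lfloor\sqrt n/4\rfloor$ vertices and
an initial vertex. Replace each edge of priority $p$ by a path labeled $v_p$,
where edges with the same priority and target share their inner vertices. Add a
path labeled $u$ that leads to the initial vertex. The new arena has at most
$4zdn'\le n$ vertices. From the beginning of the added path, its games for
$\win$ and $L(\M)$ have the same winners as the original games for $\parity$
and $L(\M')$, respectively. So $\M'$ is an $(n',d,k)$-reduction. Both bounds
now follow from Theorem~\ref{thm_main} and Remark~\ref{rem_power}.
\end{proof}

\section{Conclusion}

We have determined, up to a constant factor in the exponent, how many states a
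deterministic monitor needs to reduce parity games with $n$ vertices from
$d\le n$ priorities to any smaller number. The same bounds hold for
$\omega$-regular conditions whose automata are small and have a flower. For
$d=n^{\Theta(1)}$, the picture is symmetric. The size is polynomial exactly if
at most $d^{1-\Omega(1)}$ priorities are removed, and it is
$n^{\Theta(\log n)}$, as for safety games, exactly if at most $d^{1-\Omega(1)}$
priorities remain.

Our monitors read priorities only. The proof of Lemma~\ref{lem_paid} moves
paths to fresh copies of a graph, which a monitor that reads the names of
vertices would notice. We do not know whether such monitors can halve the
number of priorities at polynomial cost. The lower bound also uses determinism,
so it does not cover reductions in which the players resolve choices of the
automaton, as they do in register games.

Finally, Theorem~\ref{thm_regular} requires an automaton that is small compared
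to the arena. This excludes general Muller conditions on the vertices of the
arena, for which the corresponding tradeoff remains to be determined.

\end{document}
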